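# Listening for the Clusters of a Graph: An Optimal Local Decision Rule

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized systems, Spectral clustering, Wave equation, Polynomial filters

**Abstract.** In wave equation based clustering, each node records a randomly excited wave and infers its cluster from that recording alone. We ask how long the recording must be. We propose a rule without tuning parameters, in which the node outputs the sign of the value of a zero-sum game between monotone polynomial filters. Its running time is governed by
$$\mathcal H=\sum_{k=1}^{N-2}\frac{1}{k\sqrt{\lambda_{k+2}-\lambda_2}},$$
where the $\lambda_j$ are the Laplacian eigenvalues. This improves on the standard bound $\log N/\sqrt{\lambda_3-\lambda_2}$ for the centralized Lanczos method, although the node knows nothing about the spectrum and no inner products are computed. For every spectral profile no sparser than that of a path, we prove a matching worst-case lower bound, which holds even for rules designed for the graph. We also obtain a bound on the mean distance in a graph that is sharp, up to a constant, for tori of every size and dimension.

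## 1 Introduction

Sensor fields, vehicle swarms and other large networks are often too dispersed for their Laplacian to be assembled in one place. Many tasks on such networks nevertheless begin by splitting them into weakly coupled parts. The standard split uses the signs of the second eigenvector, or Fiedler vector [2], and one would like each node to find its own sign.

### 1.1 Clustering by listening

Sahai, Speranzon and Banaszuk [1] proposed running a wave equation from a random initial condition. Each node takes the FFT of its own history and reads off the sign of the lowest tone. Assuming that a fixed number of cycles reveals this tone, they estimate a running time of $O(\sqrt\tau)$, where $\tau\approx1/\lambda_2$.

The recording, however, contains up to $N$ tones, and $N$ may be exponentially larger than the number of samples. The FFT is only one way to process it. This leads to the question studied here: *if a node may do anything with its recording, how long must it listen, and must it know anything about the graph?*

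### 1.2 Game based method

A filter that decreases with frequency can only favor the lowest tone. So if one such filter isolates that tone, its product with any other such filter does too. The node does not know a good filter, but it can let two players choose one filter each. One player tries to make the filtered signal positive, and the other tries to make it negative. The player who has the true sign wins by choosing a good filter.

We construct a good filter whose degree is governed by $\mathcal H$ (Proposition 4.2), and show that this order cannot be improved (Proposition 4.4).

Section 2 fixes notation and reviews earlier methods. Section 3 presents the algorithm, and Section 4 proves the upper and lower bounds. Section 5 treats tori and hypercubes, Section 6 applies the filters to distances in networks, and Section 7 concludes.

## 2 From Fourier peaks to polynomial filters: Related work

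Consider a connected undirected graph on $N\ge3$ nodes, without loops, with weight matrix $W$, degrees $d_i$ and Laplacian $L=I-D^{-1}W$. Put $\pi_i=d_i/\sum_jd_j$ and $\rho=\max_i d_i/\min_i d_i$. We assume that
$$0=\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_N\le2,$$
and write $g_k=\lambda_{k+2}-\lambda_2$. The eigenvectors $v^{(j)}$ are orthonormal for $\langle f,f'\rangle_\pi=\sum_i\pi_if_if'_i$. Note that
$$1/\sqrt{g_1}\le\mathcal H\le(1+\log N)/\sqrt{g_1}.$$

The iteration of [1] is
$$u(t)=2u(t-1)-u(t-2)-c^2Lu(t-1),\qquad u(-1)=u(0).\tag{1}$$
We take the $u_i(0)$ independent and uniform on $[0,1]$. We fix $1\le c<\sqrt2$ and put $\Lambda=4/c^2\in(2,4]$. Then $u(t)=P_t(L)u(0)$, where
$$P_t\big(\Lambda\sin^2(\omega/2)\big)=\frac{\cos((t+1/2)\omega)}{\cos(\omega/2)}.\tag{2}$$
The polynomial $P_t$ has degree exactly $t$. Hence, for any polynomial $p$ of degree at most $T$, a known linear combination of $u_i(0),\dots,u_i(T)$ gives node $i$ the number
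$$\phi_i(p)=(p(L)u(0))_i=\sum_ja_{ij}\,p(\lambda_j),$$
where $a_{ij}=C_jv_i^{(j)}$ and $C_j=\langle u(0),v^{(j)}\rangle_\pi$.

The node seeks $s_i=\operatorname{sign}(a_{i2})$, which is its spectral cluster up to one global sign. We measure a set $U$ of misclassified nodes by its *Fiedler mass* $\sum_{i\in U}\pi_i(v_i^{(2)})^2$. On a regular graph with $v^{(2)}\in\{\pm1\}^N$, this is $|U|/N$.

Decentralized orthogonal iteration [4] takes $O(\tau\log^2N)$ rounds, with a constant that depends on the gap. Zhu, Klus and Sahai [3] replace the FFT of [1] by dynamic mode decomposition. They prove exact recovery from $4N$ samples and choose shorter recordings empirically. Becchetti et al. [5] use the sign of successive differences of the averaging dynamics. Their rule has no parameters, but converges at the power method rate, of order $\log N/g_1$ at best in their general bound. We borrow their idea of multiplying by $L$ to remove the constant mode.

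The Lanczos method attains $\log N/\sqrt{g_1}$ [6], using global inner products at every step. Tropp [7] replaces $N$ in this bound by a stable rank, and Kuijlaars [12] describes the asymptotic influence of the eigenvalue distribution. For consensus, Berthier, Bach and Gaillard [8] design polynomial filters from a known spectral dimension. Convex super-resolution [9] recovers all the tones when they are well separated, which is not the case here.

Multiplying kernels of many scales goes back to Ingham [10], and Step 2 of our lower bound follows the proof of Szegő's extremal theorem [11]. To our knowledge, the game and the characterization of the listening time by $\mathcal H$ are new.

## 3 Game based computation

Call a polynomial *monotone* if it is nonnegative and nonincreasing on $[0,\Lambda]$. Products of monotone polynomials are monotone. Let $\mathcal M_n$ be the compact convex set of monotone polynomials of degree at most $n$ with $F(0)=1$. Define the symmetric payoff
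$$B_i(F,G)=\phi_i\big(xF(x)G(x)\big)=\sum_{j\ge2}\lambda_ja_{ij}F(\lambda_j)G(\lambda_j).$$

> **Algorithm 3.1** (decision of node $i$ at time $T\ge1$)
>
> 1. Run (1) and store $u_i(0),\dots,u_i(T)$.
> 2. Set $n\leftarrow\lfloor(T-1)/2\rfloor$.
> 3. Compute $V_i\leftarrow\max_{F\in\mathcal M_n}\min_{G\in\mathcal M_n}B_i(F,G)$.
> 4. Output $+1$ if $V_i>0$, and $-1$ otherwise.

As in [1], each node broadcasts one scalar per round.

**Proposition 3.1.** *Suppose that some $F_*\in\mathcal M_n$ satisfies*
$$\sum_{j\ge3}\lambda_j|a_{ij}|F_*(\lambda_j)<\tfrac12\lambda_2|a_{i2}|F_*(\lambda_2).\tag{3}$$
*Then node $i$ outputs $s_i$. More precisely,*
$$s_iV_i\ge\tfrac12\lambda_2|a_{i2}|\,e^{-3T\sqrt{\lambda_2}}.$$

**Proof.** Every $G\in\mathcal M_n$ satisfies $0\le G\le G(\lambda_2)$ on $[\lambda_2,\Lambda]$. By (3),
$$s_iB_i(F_*,G)\ge\tfrac12\lambda_2|a_{i2}|F_*(\lambda_2)G(\lambda_2).$$
If $s_i=1$, use $V_i\ge\min_GB_i(F_*,G)$. If $s_i=-1$, use $V_i\le\max_FB_i(F,F_*)$ and the symmetry of $B_i$. In both cases $s_iV_i\ge\frac12\lambda_2|a_{i2}|\min_GG(\lambda_2)^2$.

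Put $y=\sqrt{\lambda_2/\Lambda}$. Since $\operatorname{tr}L=N$, we have $\lambda_2\le3/2$ and $y^2\le3/4$. The Chebyshev bound on the growth of a polynomial outside an interval gives
$$1=G(0)\le G(\lambda_2)\Big(\frac{1+y}{1-y}\Big)^n\le G(\lambda_2)\,e^{3n\sqrt{\lambda_2}}.$$
The claim follows because $2n\le T$. ∎

**Remark 3.2.** Membership in $\mathcal M_n$ means that $F(0)=1$, $F(\Lambda)\ge0$ and $-F'\ge0$ on $[0,\Lambda]$. The last condition is a sum-of-squares constraint, by the Markov–Lukács theorem [11]. Dualizing the inner minimum makes $V_i$ the value of a semidefinite program with matrices of order $O(T)$.

**Remark 3.3.** Exact samples are not needed. The cosines in (2) are orthogonal on $[0,\pi]$, and $|xFG|\le4$ on $[0,\Lambda]$. So the coefficients of $xFG$ in the basis $(P_t)$ are at most $8$ in modulus. Sample errors below $\lambda_2|a_{i2}|e^{-3T\sqrt{\lambda_2}}/(16(T+1))$ therefore leave the output in Proposition 3.1 unchanged.

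**Remark 3.4.** No single filter separates a gap $g\le 1$ at an unknown location in time $O(1/\sqrt g)$. Suppose that $p\ne0$ and that $|p(y)|\le|p(x)|/2$ whenever $0\le x\le1$ and $x+g\le y\le2$. Then $\max_{[1,2]}|p|\le2^{-\lfloor1/g\rfloor}|p(0)|$. The Chebyshev bound gives $|p(0)|\le6^{\deg p}\max_{[1,2]}|p|$, so $\deg p\ge\lfloor1/g\rfloor/3$. The game avoids this quadratic loss.

## 4 Performance analysis

We first build a filter that spends, at each scale, only the degree required by the eigenvalues at that scale.

**Proposition 4.1.** *Let $0\le a<2$.*

*(i) For $0<g\le4$ there is a monotone $K_g$ of degree at most $32/\sqrt g$ with $K_g(a)=1$ and $K_g(x)\le e^{-2}g/(x-a)$ on $(a,\Lambda]$.*

*(ii) For any $0<g_1\le\dots\le g_M\le2-a$ there is a monotone $F$ with*
$$F(a)=1,\qquad F(a+g_k)\le(k+1)^{-2},\qquad\deg F\le192\sum_{k=1}^M\frac1{k\sqrt{g_k}}.$$

**Proof.** (i) Let $m=\lceil14/\sqrt g\,\rceil\le16/\sqrt g$. Define a polynomial $J$ of degree $2m-2$ by
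$$J\big(\sin^2(\theta/2)\big)=\Big(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\Big)^4.$$
It is the square of a real polynomial. Thus
$$K_g(x)=\int_y^1J\Big/\int_0^1J,\qquad y=\frac{x-a}{\Lambda-a},$$
is monotone, has degree $2m-1$, and equals $1$ at $a$.

On $(0,1]$ we have $J(y)\le y^{-2}$, so for $x>a$ the numerator is at most $1/y\le4/(x-a)$. For $0\le\theta\le\pi/m$ we have $J\ge(2m/\pi)^4$, and this range covers $0\le y\le m^{-2}$. So the denominator is at least $16m^2/\pi^4$. The bound follows from $\pi^4/(4\cdot14^2)<e^{-2}$.

(ii) For $s\ge0$ let $I_s=\{k:4^{-s}\le g_k<4^{1-s}\}$ and $w_s=\sum_{k\in I_s}1/k$. Put
$$F=\prod_s\big(K_{4^{-s}}\big)^{\lceil w_s\rceil}.$$
Let $k\in I_s$. At the point $a+g_k$ every kernel is at most $1$, and those with index $s'\ge s$ are at most $e^{-2}$. Also $\sum_{s'\ge s}w_{s'}\ge\sum_{k'\le k}1/k'\ge\log(k+1)$. This gives the decay.

Finally, $2^s<2/\sqrt{g_k}$ for $k\in I_s$, so
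$$\deg F\le32\sum_{I_s\ne\emptyset}2^s(w_s+1)\le32\Big(\sum_k\frac2{k\sqrt{g_k}}+\frac4{\sqrt{g_1}}\Big)\le192\sum_k\frac1{k\sqrt{g_k}}.\qquad∎$$

**Proposition 4.2 (upper bound).** *Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, all nodes outside a set of Fiedler mass at most $\varepsilon$ output $s_i$ at every time*
$$T\ge600\,\mathcal H+\frac{80}{\sqrt{\lambda_3-\lambda_2}}\log\frac{\rho\lambda_3}{\varepsilon\lambda_2}.\tag{4}$$

**Proof.** Let $\xi$ be the logarithm in (4) and let $r=\lceil2+5\xi/4\rceil$. Apply Proposition 4.1 with $a=\lambda_2$, and set $F_*=FK_{g_1}^r$. Then $F_*(\lambda_2)=1$ and $\deg F_*\le288\mathcal H+40\xi/\sqrt{g_1}$. Since $\mathcal H\ge1/\sqrt2$, (4) gives $T\ge2\deg F_*+1$. Hence $F_*/F_*(0)\in\mathcal M_n$, and it remains to find where (3) holds.

We have $\lambda_{k+2}\le\lambda_3g_k/g_1$ and $K_{g_1}(\lambda_{k+2})^r\le e^{-2r}g_1/g_k$. Therefore
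$$\sum_{j\ge3}\lambda_jF_*(\lambda_j)\le\lambda_3e^{-2r}\sum_{k\ge1}(k+1)^{-2}\le\lambda_3e^{-2r}.$$

For $j\ge2$, the coefficient $C_j$ has mean zero and variance $\frac1{12}\sum_i\pi_i^2(v_i^{(j)})^2$. This lies between $\min_i\pi_i/12$ and $\max_i\pi_i/12$. Writing $\sigma^2=\operatorname{Var}C_2$, we get $\mathbb E|C_j|\le\sqrt\rho\,\sigma$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
$$Z:=\sum_{j\ge3}\lambda_j|C_j|F_*(\lambda_j)\le2\sqrt\rho\,\sigma\lambda_3e^{-2r}/\varepsilon.$$
The density of $C_2$ is log-concave, and a log-concave density of variance $\sigma^2$ is at most $1/\sigma$ [13, Lemma 5.5]. So $|C_2|\ge\varepsilon\sigma/4$ with probability at least $1-\varepsilon/2$.

Suppose that both events hold, and let $\Delta_i$ be the left side of (3). The triangle inequality gives $\|\Delta\|_\pi\le Z$. Where (3) fails, $|v_i^{(2)}|\le2\Delta_i/(\lambda_2|C_2|)$. These nodes have Fiedler mass at most
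$$\frac{4Z^2}{\lambda_2^2C_2^2}\le256\,\rho\,\frac{\lambda_3^2}{\lambda_2^2}\,\frac{e^{-4r}}{\varepsilon^4}\le\varepsilon.$$
Proposition 3.1 applies to all other nodes. ∎

**Remark 4.3.** The algorithm uses none of the quantities in (4). If $v^{(2)}$ has no zero entry, any $\varepsilon<\min_i\pi_i(v_i^{(2)})^2$ gives exact recovery.

We now show that $\mathcal H$ is the right order. Some condition on the spectrum is needed, because $4N$ samples always suffice [3] while $\mathcal H$ can be much larger than $N$. We ask that the gaps grow at most quadratically, as they do on a path. For labels $y_i\in\{\pm1\}$, define the *overlap* $S=\frac1N\sum_iy_iv_i^{(2)}$.

**Proposition 4.4 (lower bound).** *Let $0<\gamma_1\le\dots\le\gamma_M=1$, with $\gamma_k/k^2$ nonincreasing, and put $\gamma_k=1$ for $k>M$. Let*
$$H=\sum_{k=1}^M\frac1{k\sqrt{\gamma_k}},\qquad 64\le A\le H/20.$$
*There is a vertex-transitive weighted graph with*
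$$N\le M^5,\quad\lambda_3=2\lambda_2,\quad v^{(2)}\in\{\pm1\}^N,\quad g_k\ge\gamma_k/8\ \text{ for all }k,\tag{5}$$
*on which the following holds. If $T\le H/(20A)$ and $y_i=\Psi(u_i(0),\dots,u_i(T))$ for any measurable $\Psi:\mathbb R^{T+1}\to\{\pm1\}$, then $\mathbb ES^2\le C/A$. Here $C$ is an absolute constant.*

**Proof.**

*Step 1: the graph.* The numbers $\beta_k=k/\sqrt{\gamma_k}$ are nondecreasing, $\beta_M=M$, and $H=\sum_{k\le M}\beta_k/k^2\le2M$. Let $r\ge0$ be the largest integer with $2^rH/4\le M$. For $0\le l\le r$, let $k_l$ be the least $k$ with $\beta_k\ge2^lH/4$. Put $k_{r+1}=M+1$.

The indices $k<k_0$ contribute at most $H/2$ to $H$. For $k_l\le k<k_{l+1}$ we have $\beta_k\le2\beta_{k_l}$, so these indices contribute at most $4/\sqrt{\gamma_{k_l}}$. Hence $\sum_l\gamma_{k_l}^{-1/2}\ge H/8$. Put
$$\zeta_l=\max\big(\sqrt{\gamma_{k_l}},\,A/H\big)\le1,\qquad q_l=\zeta_l^2/4,\qquad n=\lfloor H/32\rfloor\ge H/64.$$
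Either $\zeta_l=\sqrt{\gamma_{k_l}}$ for all $l$, or some $\zeta_l$ equals $A/H$. In both cases
$$\sum_l1/\zeta_l\ge H/A,\qquad n\zeta_0\ge A/64\ge1.\tag{6}$$

Let $X=\mathbb Z_2\times\mathbb Z_n\times\mathbb Z_2^{r+1}$, so that $A\le|X|\le M$. Number the bits of the last factor $0,\dots,r$, and set $q_{-1}=0$. Consider the walk on $X$ which, in one step,

- resamples the first coordinate uniformly, with probability $q_0/2$;
- resamples the cyclic coordinate, with probability $q_0$;
- adds a random sign $\pm1$ to the cyclic coordinate, with probability $1/4$;
- resamples bits $l,\dots,r$, with probability $q_l-q_{l-1}$ for each $l$;
- otherwise stays put.

The first four items have total probability at most $7/8$. Let $W_X$ be the transition matrix, which is symmetric, and let $L_X=I-W_X$. The characters of $X$ diagonalize $L_X$. The eigenvalues are the sums $\alpha+b+q$ with
$$\alpha\in\{0,q_0/2\},\qquad b\in\{0\}\cup\{q_0+\tfrac12\sin^2(\pi j/n):0<j<n\},\qquad q\in\mathcal Q.$$
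The multiset $\mathcal Q$ contains $0$ once and, for each $l$, $2^l$ copies of $q_l$. Thus $\lambda_2=q_0/2$ and $\lambda_3=q_0$, and $v^{(2)}$ is the character of the first coordinate.

Fix $k\le M$ and count the eigenvalues below $\gamma_k/4$. If $\sqrt{\gamma_k}\le\zeta_0$, there are at most two. Otherwise let $l$ be the largest index with $\zeta_l<\sqrt{\gamma_k}$, so that $k>k_l$. There are $2^{l+1}$ choices of $q$. There are at most $1+n\sqrt{\gamma_k}\le2n\sqrt{\gamma_k}$ choices of $b$, by (6). The count is therefore at most $2^{l+3}n\sqrt{\gamma_k}\le\beta_k\sqrt{\gamma_k}=k$.

Now replace each $x\in X$ by a block of $m=|X|^4$ nodes. Give weight $W_X(x,x')/m$ to edges between blocks $x\ne x'$, and weight $W_X(x,x)/(m-1)$ to edges inside block $x$. The resulting Laplacian acts as $L_X$ on vectors that are constant on blocks. On their orthogonal complement it is a scalar $\lambda^*\ge1$. The count above gives $\lambda_{k+2}\ge\gamma_k/4$ for $k\le M$, and $|X|\le M$ gives the same for $k>M$. Since $g_k\ge\lambda_{k+2}/2$, (5) follows.

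*Step 2: no short filter isolates a mode.* Put $\kappa=1200/A$. We claim that every eigenvalue $\mu$ of $L_X$ and every real polynomial $p$ of degree at most $T$ satisfy
$$p(\mu)^2\le\kappa\operatorname{tr}p(L_X)^2.\tag{7}$$

Let $f_y(\theta)=p\big(y+q_0+\frac12\sin^2(\theta/2)\big)$, and write $\|f\|^2=\frac1{2\pi}\int_{-\pi}^\pi f^2$. As $f_y$ is a trigonometric polynomial of degree at most $T$, we have $\max f_y^2\le(2T+1)\|f_y\|^2$. The hypotheses give $2(2T+1)/n\le20/A<1$. Hence $\sum_{j=0}^{n-1}f_y(2\pi j/n)^2=n\|f_y\|^2$, and the term $j=0$ is at most half of this sum. Consequently
$$\operatorname{tr}p(L_X)^2\ge\frac n2\sum_{\alpha,q}\|f_{\alpha+q}\|^2.\tag{8}$$
Every eigenvalue $\mu\ge q_0$ lies in one of the intervals $\alpha+q+[q_0,q_0+\frac12]$. For these eigenvalues, (8) and the bound on $\max f_y^2$ give (7), even with constant $20/A$.

It remains to treat $\mu\in\{0,q_0/2\}$. For uniform $\theta$, the variable $s=\frac12\sin^2(\theta/2)$ has density $\psi(s)=1/(\pi\sqrt{s(1/2-s)})$. For $q<s<1/2$,
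$$\psi(s-q)\ge\frac1{\pi\sqrt{s/2}}\ge\psi(s)\cos^2(\theta/2).$$
Changing variables in each $\|f_q\|^2$ and using (8), we obtain
$$\frac1{2\pi}\int_{-\pi}^\pi f_0(\theta)^2\cos^2(\theta/2)\,w(\theta)\,d\theta\le\frac2n\operatorname{tr}p(L_X)^2,\tag{9}$$
where
$$w(\theta)=\#\{q\in\mathcal Q:q\le s\}=2^{\#\{l\,:\,|\theta|\ge\theta_l\}},\qquad\sin(\theta_l/2)=\zeta_l/\sqrt2.$$

Consider the polynomial
$$\Phi(z)=\frac{1+z}2\,z^T\,p\Big(q_0+\frac{2-z-z^{-1}}8\Big).$$
On the unit circle, $|\Phi(e^{i\theta})|^2=f_0(\theta)^2\cos^2(\theta/2)$. Choose $\eta>0$ with $\sinh^2(\eta/2)=2(q_0-\mu)$, which is $\zeta_0^2/2$ or $\zeta_0^2/4$. Then
$$p(\mu)^2\le4e^{2T\eta}|\Phi(e^{-\eta})|^2.$$
The number $h=\tanh(\eta/2)$ satisfies $\zeta_0/\sqrt5\le h\le\zeta_0$ and $\eta\le3h$.

Let $\nu$ be the Poisson measure of the point $e^{-\eta}$. Its density is at most $1/(2\pi h)$. Since $\cot(\theta_l/2)\ge1/\zeta_l$ and $h\le\zeta_l$,
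$$\nu(|\theta|\ge\theta_l)=\frac2\pi\arctan\big(h\cot(\theta_l/2)\big)\ge\frac h{2\zeta_l}.$$
By (6), $\int\log w\,d\nu\ge hH/(3A)\ge2T\eta$. Subharmonicity of $\log|\Phi|$ and Jensen's inequality give
$$|\Phi(e^{-\eta})|^2\le\exp\int\log|\Phi|^2\,d\nu\le e^{-2T\eta}\int|\Phi|^2w\,d\nu.$$
With (9), this yields $p(\mu)^2\le\frac8{hn}\operatorname{tr}p(L_X)^2$. By (6), $8/(hn)\le512\sqrt5/A\le\kappa$. This proves (7).

*Step 3: Gaussian data.* Use the standard inner product on $\mathbb R^X$. Let $\Pi_x$ be the orthogonal projection onto $\{p(L_X)e_x:\deg p\le T\}$. The average $\bar\Pi$ of the $\Pi_x$ commutes with translations, so the characters diagonalize it. For a normalized character $\chi$ with eigenvalue $\mu$,
$$\|\Pi_x\chi\|^2=\sup_p\frac{|\langle p(L_X)e_x,\chi\rangle|^2}{\|p(L_X)e_x\|^2}=\sup_p\frac{|p(\mu)|^2}{\operatorname{tr}|p(L_X)|^2}\le\kappa.$$
Here $p$ is complex, and (7) is applied to its real and imaginary parts. Thus $\bar\Pi\preceq\kappa I$.

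Let $Y$ be standard Gaussian on $\mathbb R^X$, and let $E_x$ denote conditional expectation given $\Pi_xY$. On Hermite polynomials of degree $d\ge1$, identified with symmetric $d$-tensors, $E_x$ acts as $\Pi_x^{\otimes d}$ [14, Ch. 4]. Since $\Pi_x^{\otimes d}\preceq\Pi_x\otimes I^{\otimes(d-1)}$, every square-integrable function $Z(Y)$ of mean zero satisfies
$$\frac1{|X|}\sum_x\mathbb E(E_xZ)^2\le\kappa\,\mathbb EZ^2.$$
Suppose that each $\varphi_x$ is a function of $\Pi_xY$, that $|\varphi_x|\le1$, and that all $\mathbb E\varphi_x$ are equal. Then $Z=|X|^{-1}\sum_xv_x^{(2)}\varphi_x$ has mean zero, and Cauchy–Schwarz gives
$$\mathbb EZ^2=\frac1{|X|}\sum_xv_x^{(2)}\,\mathbb E[\varphi_xE_xZ]\le\sqrt{\kappa\,\mathbb EZ^2}.$$
Hence $\mathbb EZ^2\le\kappa$.

*Step 4: uniform data.* Now define $Y$ by writing the mean of $u(0)$ over block $x$ as $\frac12+Y_x/\sqrt{12m}$. For a node $i$ in that block,
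$$u_i(t)=\frac12+\frac{(P_t(L_X)Y)_x}{\sqrt{12m}}+P_t(\lambda^*)\Big(u_i(0)-\frac12-\frac{Y_x}{\sqrt{12m}}\Big).$$
This formula expresses $y_i$ as a function of $u_i(0)$ and $\Pi_xY$. Let $\varphi_x$ be the integral of that function over its first argument in $[0,1]$. By translation symmetry, Step 3 applies to these $\varphi_x$.

A standardized sum of $m$ independent uniform variables is within $O(m^{-1/2})$ of a standard Gaussian in total variation [15]. The same holds conditionally on one summand, which only shifts and rescales the sum of the others by $O(m^{-1/2})$. Take $i,i'$ in different blocks. The law of $(u_i(0),u_{i'}(0),Y)$ is then within $O(|X|m^{-1/2})=O(1/|X|)$ of the product of two uniform laws and a standard Gaussian law.

Expand $S^2$ as a sum over pairs of nodes. Pairs in the same block form a fraction $1/|X|$ of all pairs. Therefore $\mathbb ES^2\le\kappa+O(1/|X|)=O(1/A)$. ∎

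**Remark 4.5.** Since $H\ge\log M$, every graph satisfying (5) has $\mathcal H\le\sqrt8(H+4\log M)\le15H$. On every regular graph in this class, Algorithm 3.1 reaches $|S|\ge0.98$ with probability $0.99$ in time $O(H)$. So the worst-case listening time of the class is $\Theta(H)$, once $H$ exceeds an absolute constant. Knowledge of the graph does not change this order, because $\Psi$ in Proposition 4.4 may be designed for the graph.

**Remark 4.6.** Take $\gamma_k=\max(\gamma,k^2/M^2)$, with $\gamma\le1$ and $M\ge1/\gamma$ large. Then $H\ge\frac12\gamma^{-1/2}\log M$, while $\lambda_2=g_1\ge\gamma/8$. On the resulting graphs every rule needs $\Omega(\sqrt\tau\log N)$ steps. A fixed number of cycles, as assumed in [1], is thus not enough in general.

## 5 Tori and hypercubes

Let $\ell\ge2$ and $d\ge1$. The torus $\mathbb Z_\ell^d$ is a ring when $d=1$ and a hypercube when $\ell=2$. Its eigenvalues $0=\mu_1<\mu_2\le\cdots$ are indexed by integer vectors $x$ with $|x_j|\le\ell/2$, and satisfy
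$$\frac2d\sum_j\sin^2\frac{\pi x_j}\ell\ge\frac{8|x|^2}{d\ell^2}.$$
Let $n(s)$ count the points of $\mathbb Z^d$ with $|x|\le s$. Such points have $\sum_j|x_j|\le s^2$, so
$$n(s)\le\binom{2d+\lfloor s^2\rfloor}{2d}\le\Big(1+\frac{2d}{s^2}\Big)^{s^2}\Big(1+\frac{s^2}{2d}\Big)^{2d}.$$
Writing $1/|x|=\int_{|x|}^\infty s^{-2}ds$, we obtain
$$\sum_k\frac1{k\sqrt{\mu_{k+1}}}\le\ell\sqrt{\frac d8}\int_1^\infty\frac{1+\log n(s)}{s^2}\,ds\le\ell\sqrt{\frac d8}\,\big(1+2\pi\sqrt{2d}\big)\le4\ell d.\tag{10}$$

Join two copies of the torus by the identity matching, and let the matching carry a fraction $w=\mu_2/(4+\mu_2)$ of each degree. The eigenvalues become $(1-w)\mu_k$ and $(1-w)\mu_k+2w$. So $\lambda_3=2\lambda_2$, and the two copies are the spectral clusters. Moreover $g_{2k-1},g_{2k}\ge\mu_{k+1}/3$, and (10) gives $\mathcal H\le12\ell d$. At fixed accuracy, the general bounds compare as follows.

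| Method | General bound | Order on this graph |
|---|---|---|
| Orthogonal iteration [4] | $\tau\log^2N$ | $\ell^2d^3\log^2\ell$ |
| Dynamic mode decomposition [3] | $N$ | $\ell^d$ |
| Centralized Lanczos [6] | $\log N/\sqrt{g_1}$ | $\ell d^{3/2}\log\ell$ |
| Algorithm 3.1 | $\mathcal H$ | $\ell d$ |

Here the order $\ell d$ is optimal among all anonymous distributed algorithms, with messages of any size. Suppose that the nodes run the same program for $T$ rounds, with independent randomness and randomly numbered ports. Their outputs have equal means, so $\mathbb ES=0$. Outputs at distance greater than $2T$ are independent.

The torus has mean distance at least $\ell d/5$ and diameter at most $\ell d/2$. So at least a quarter of all pairs are more than $\ell d/10$ apart. It follows that $\mathbb ES^2\le3/4$ whenever $T\le\ell d/20$.

## 6 Distances in networks

The classical spectral bounds on diameter and mean distance have order $\log N/\sqrt{\lambda_2}$ on regular graphs [16–18], and a single higher eigenvalue is used in [19]. Combining the polynomial method of [17] with Proposition 4.1 gives a bound that uses the whole spectrum. We no longer assume that $\lambda_2<\lambda_3$.

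**Proposition 6.1.** *On every connected weighted graph, the number of hops $\operatorname{dist}(i,i')$ satisfies*
$$\sum_{i,i'}\pi_i\pi_{i'}\operatorname{dist}(i,i')\le384\sum_{k=1}^{N-1}\frac1{k\sqrt{\lambda_{k+1}}}.$$

**Proof.** Take $F$ from Proposition 4.1(ii) with $a=0$ and $g_k=\lambda_{k+1}$, and let $n=\deg F$. For an integer $r\ge1$,
$$\frac{(F(L)^r)_{ii'}}{\pi_{i'}}-1=\sum_{j\ge2}F(\lambda_j)^rv_i^{(j)}v_{i'}^{(j)}.$$
The left side equals $-1$ when $\operatorname{dist}(i,i')>rn$. Squaring and averaging over $\pi\otimes\pi$ gives
$$(\pi\otimes\pi)(\operatorname{dist}>rn)\le\sum_{k\ge1}(k+1)^{-4r}\le2^{-r}.$$
Summing these tails shows that the mean distance is at most $2n$. ∎

The right side is always $O(\log N/\sqrt{\lambda_2})$. By (10), it is within an absolute constant of the truth on every torus $\mathbb Z_\ell^d$. On these graphs the classical bound is too large by a factor of order $\sqrt d\log\ell$.

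## 7 Conclusions

A node that knows nothing about its graph can find its spectral cluster from its own recording in the time given by (4). For spectral profiles no sparser than that of a path, the main term $\mathcal H$ is the worst-case listening time up to a constant. On coupled tori and hypercubes, no anonymous distributed algorithm is faster by more than a constant factor.

The lower bound concerns classes of weighted graphs, and an individual graph with few distinct eigenvalues can be heard sooner. We have not shown that the logarithmic term in (4) is necessary. Further clusters can be found by recursive bisection, as in [1]. It remains open whether several eigenvectors can be read from one recording at the same rate.
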